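# Approximability of the Densest Ellipsoid Problem at the Optimal Volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding the ellipsoid of a given volume that contains the most data points is the task behind densest region detection and the minimum volume ellipsoid estimator. It is NP-hard, and the known polynomial-time algorithms enlarge the volume by a factor exponential in a power of the dimension. This paper shows that a constant fraction of the points can be retained with an arbitrarily small enlargement. Suppose that an ellipsoid of volume $V$ and condition number $\beta$ contains a fraction $\gamma$ of the points. We find, in polynomial time, a single ellipsoid of volume $(1+\epsilon)V$ containing a fraction that depends only on $\beta$ and $\gamma$. For fixed $\gamma$ and large $\beta$, the fraction is $\beta^{-O(\log\beta)}$. Under the small-set expansion hypothesis, no efficient algorithm can guarantee more than $\beta^{-\Omega(1)}$. The result also gives a constant-factor approximation for the densest ball problem whenever the best ball holds a fixed fraction of the data.

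## 1 Introduction

A subset of $\mathbb R^d$ is an *ellipsoid* if it can be written as
$$\{x:(x-z)^\top Q(x-z)\le d\}\tag{1}$$
for a vector $z$ and a positive definite matrix $Q$. Its *condition number* is the ratio of its longest axis to its shortest. We study the following problem.

> **(Densest Ellipsoid Problem)** We are given $x_1,\dots,x_N\in\mathbb R^d$ and numbers $V>0$, $\beta\ge1$ and $\gamma\in(0,1]$. Some ellipsoid $E^*$ of volume $V$ and condition number at most $\beta$ contains at least $\gamma N$ of the points. Find an ellipsoid of volume $V$ that contains as many of the points as possible.

Nothing else is assumed about the data. The problem is the fixed-volume form of Rousseeuw's minimum volume ellipsoid estimator [13]. Its version for balls comes from the model of densest region detection of Ben-David, Eiron and Simon [2]. They proved that the number of points in the best ball is NP-hard to approximate within a certain constant factor.

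The available algorithms obtain their guarantees by enlarging the region. The margin and core-set methods of [1, 2] enlarge the radius of a ball, which is costly when the dimension is high. Gao, Shan, Srinivas and Vijayaraghavan reduced the volume factor to $\exp(d^{1/2+o(1)})$ when $E^*$ is a ball [5]. For general $E^*$ and $\gamma$ close to one, they obtained a factor exponential in $d$ [6].

This leaves the question of how many points can be retained when the volume is held at its optimal value. To our knowledge, no fraction independent of $d$ and $N$ was known to be attainable, even for balls and $\gamma=0.99$. We show that such a fraction is attainable for every fixed $\beta$ and $\gamma$. We also show, under a standard complexity hypothesis, that it must decay at least polynomially in $\beta$.

Section 2 reviews the earlier guarantees and compares them with ours, which are Theorems 3 and 4. Sections 3 and 4 contain the proofs.

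### 1.1 Notation and Terminology

We write $\|B\|$ and $\|B\|_F$ for the spectral and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices. To *clip* a symmetric matrix to an interval is to replace each eigenvalue by the nearest number in that interval. The volume of a ball of radius $\sqrt d$ is $v_d$, so (1) has volume $v_d(\det Q)^{-1/2}$. An index $i$ is an *inlier* if $x_i\in E^*$. Logarithms are natural.

Our algorithms are stated in real arithmetic. They use eigenvalue decompositions and semidefinite programs of polynomial size. The latter need only be solved to an additive accuracy polynomial in $\gamma$.

### 1.2 Tools from Analysis and Probability

Let $h(q)=q-1-\log q$ for $q>0$. From $h(q)=\int_1^q(s-1)s^{-1}\,ds$ we have
$$\frac{(q-1)^2}{2\max(1,q)}\le h(q)\le\frac{(q-1)^2}{2\min(1,q)}.\tag{2}$$

We use three standard facts.

- Four-wise independent sign vectors can be drawn from an explicit family of polynomial size that is closed under negation.
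- Translating a centrally symmetric convex set away from the origin does not increase its probability under a centered Gaussian (Anderson's inequality).
- Ellipsoids and slabs have VC dimension $O(d^2)$. Hence, with probability $0.99$, their frequencies in $N$ independent samples all lie within $O(d/\sqrt N)$ of their probabilities.

## 2 Guarantees for the Densest Ellipsoid Problem

### 2.1 Review of Known Guarantees

We restate the two closest results in our notation.

**Theorem 1 (Theorem 1.1 of [5]).** *Let $\beta=1$ and fix $0<\gamma'<\gamma$. A polynomial-time algorithm finds an ellipsoid of volume $\exp(d^{1/2+o(1)})V$ containing $\gamma'N$ points.*

**Theorem 2 (Theorem 1.1 of [6]).** *For $s\in(0,1)$, a polynomial-time algorithm finds an ellipsoid of volume at most $(4\beta)^{2s(d+1)}V$ containing $(1-O((1-\gamma)/s))N$ points.*

The second guarantee is nonvacuous only if $s=\Omega(1-\gamma)$. For fixed $\gamma<1$, its volume factor is therefore exponential in $d$, however few points we ask for.

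The hardness results of [5, 6] that allow a loss in coverage rest on the following hypothesis of Raghavendra and Steurer [12]. For a regular graph on $n$ vertices with random walk matrix $P$, let $\Phi(A)=|A|^{-1}\sum_{v\in A,w\notin A}P(v,w)$.

**Assumption 1 (Small-set expansion).** *For every $\mu>0$ there is a $\delta>0$ such that it is NP-hard to distinguish between the following cases.*

*(a) Some set $A$ of $\delta n$ vertices has $\Phi(A)\le\mu$.*

*(b) Every set $A$ of $\delta n$ vertices has $\Phi(A)\ge1-\mu$.*

Under this assumption, [5] rules out a constant approximation ratio for the densest ball that is valid for all $\gamma$ at once. For ellipsoids, [6] rules out a volume factor $\beta^{s d}$, for some constant $s>0$, when the number of excluded points may grow by a constant factor slightly above one.

### 2.2 Our Results and Their Comparison with Theorems 1 and 2

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $\epsilon\in(0,1)$, Algorithm 3 deterministically finds an ellipsoid of volume at most $(1+\epsilon)V$ that contains at least $\eta N$ points, where*
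$$\eta=\exp\bigl(-C\gamma^{-4}\log^2(2\beta/\gamma)\bigr).$$
*Its running time is bounded by a fixed polynomial in the input size and $\log(1/\epsilon)$. If $\beta=1$, the output can be taken to be a ball.*

The factor $1+\epsilon$ applies to the volume itself, and $\eta$ does not depend on $\epsilon$. The VC bound of Section 1.2 turns the theorem into a learning guarantee.

**Corollary 1.** *Suppose that an arbitrary distribution gives probability at least $\gamma$ to an ellipsoid of volume $V$ and condition number at most $\beta$. Let $\eta$ be the value in Theorem 3 for $\gamma/2$. From $O(d^2/\eta^2)$ samples, Algorithm 3 finds, with probability $0.99$, an ellipsoid of volume at most $(1+\epsilon)V$ and probability at least $\eta/2$.*

The dependence on $\beta$ cannot be removed.

**Theorem 4.** *Suppose that Assumption 1 holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $\gamma\in(0,1)$ and $\beta$ such that $\log\beta\ge4$ and*
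$$\eta:=\gamma^{(\log\beta)/256}\le1/4.$$
*Then there is an $s>0$ such that no randomized polynomial-time algorithm finds, on every instance, an ellipsoid of volume at most $\beta^{sd}V$ containing $\eta N$ points.*

Theorems 1 and 2 can retain more points than Theorem 3, but their volume factors grow with $d$. In Theorem 3, neither the volume factor nor the retained fraction depends on $d$. Theorem 4 widens the coverage gap in the hardness result of [6]. For a large constant $\beta$, it is hard to cover one percent of the points even if $E^*$ covers ninety-nine percent. As in [6], both theorems allow the output to have any condition number.

For fixed $\gamma<1$ and large $\beta$, our results place the best efficiently attainable fraction between $\beta^{-O(\log\beta)}$ and $\beta^{-\Omega(1)}$. We do not close this remaining gap, and we have not optimized the constants or the dependence on $\gamma$.

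## 3 Analysis of the Algorithm

The proof of Theorem 3 is organized around a number $\Lambda$, which measures how much log-volume can be saved by covering only a small constant fraction of the inliers. By the definition of $\Lambda$, the inliers are concentrated at every scale much larger than $\Lambda$. This allows us to find a preconditioner whose error is a constant multiple of $\Lambda$, without discarding any points. We then give up a constant factor in the number of points to make the error smaller than the saving.

### 3.1 Preliminaries

Rescale the data so that $V=v_d$. A *model* is a pair $\theta=(Q,z)$ consisting of a *shape* $Q\succ0$ and a *center* $z$. Let $\theta^*=(Q^*,z^*)$ describe $E^*$ as in (1). Then $\det Q^*=1$ and $\beta^{-2}I\preceq Q^*\preceq\beta^2I$.

A *loss* is a function
$$f(\theta)=\mathbb E\,(x-z)^\top Q(x-z)-\log\det Q-\tau,$$
specified by a number $\tau$ and the first two moments of a random vector $x$. Convex combinations of losses are losses. The loss of the $i$th point is
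$$t_i(\theta)=(x_i-z)^\top Q(x_i-z)-\log\det Q-d-\epsilon.$$
Every inlier has $t_i(\theta^*)\le-\epsilon$.

**Lemma 1.** *For any model $\theta$, the points with $t_i(\theta)\le0$ lie in an ellipsoid with center $z$, shape proportional to $Q$, and volume at most $(1+\epsilon)V$.*

*Proof.* Put $s=\log\det Q+\epsilon$. The points satisfy $(x-z)^\top Q(x-z)\le d+s$. If this set is nonempty, its volume is $V(1+s/d)^{d/2}(\det Q)^{-1/2}\le Ve^{\epsilon/2}$. ∎

A *move* is a pair $u=(B,b)$ of a symmetric matrix and a vector, with $|u|^2=\|B\|_F^2+\|b\|^2$. It is a *center move* if $B=0$ and a *shape move* if $b=0$. When $I+B\succ0$, define
$$\theta+u=\bigl(Q^{1/2}(I+B)Q^{1/2},\ z+Q^{-1/2}(I+B)^{-1}b\bigr).$$
Every model equals $\theta+u$ for exactly one $u$. Precondition by $y=Q^{1/2}(x-z)$, and put $X_f=\mathbb E\,yy^\top$. Expanding the square gives
$$f(\theta+u)=f(\theta)+\phi_f(u)+R(u),\tag{3}$$
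where
$$\phi_f(u)=\langle B,X_f-I\rangle-2b^\top\mathbb Ey,\qquad R(u)=b^\top(I+B)^{-1}b+\operatorname{tr}B-\log\det(I+B).$$
The function $\phi_f$ is linear and depends on the base model $\theta$. We write $\phi_i$ when $f=t_i$. The function $R$ is convex and nonnegative. For $\rho\ge1$, inequality (2) gives
$$R(u)\ge\frac{|u|^2}{2\rho}\ \text{ if }I+B\preceq\rho I,\qquad R(u)\le\rho|u|^2\ \text{ if }I+B\succeq\rho^{-1}I.\tag{4}$$
For $\theta'=(Q',z')=\theta+u$, we denote $R(u)$ by $D(\theta,\theta')$. Explicitly,
$$D(\theta,\theta')=(z-z')^\top Q'(z-z')+\operatorname{tr}(Q'Q^{-1})-\log\det(Q'Q^{-1})-d.\tag{5}$$
As a function of $\theta'$, this is a loss, with $x\sim\mathcal N(z,Q^{-1})$.

For $\Delta>0$, call $u=(B,b)$ a *$\Delta$-witness* for $f$ at $\theta$ if
$$\|B\|\le1,\qquad|u|^2\le\Delta,\qquad\phi_f(u)\le-\Delta/8.$$
The next lemma shows that a better model always provides a witness, at only a logarithmic cost in the conditioning.

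**Lemma 2.** *Let $\theta=(Q,z)$ and $\theta^\circ=(Q^\circ,z^\circ)$ satisfy $Q^\circ\preceq KQ$ with $K\ge1$. For each $\Delta>0$, there is one move that is a $\Delta$-witness at $\theta$ for every loss satisfying*
$$f(\theta)-f(\theta^\circ)\ge\Delta(1+\log K).$$
*It is a center move if $Q^\circ=Q$, and a shape move if $z^\circ=z$.*

*Proof.* After a change of coordinates, $\theta=(I,0)$. Let $q_1\ge q_2\ge\cdots$ be the eigenvalues of $Q^\circ$, followed by zeros. Put $r=\lfloor\Delta\rfloor$ and $\rho=\max(2,q_{r+1})$, and let $Q'$ be $Q^\circ$ clipped to $[0,\rho]$.

Clipping lowers at most $r$ eigenvalues, each by a factor at most $K$. Hence $f(Q',z^\circ)\le f(\theta^\circ)+\Delta\log K$. For $w=(Q'-I,Q'z^\circ)$, identity (3) then gives
$$-\phi_f(w)\ge\Delta+R(w).$$

The right side is at least $|w|^2/(2\rho)$ by (4). It is also at least $\rho\Delta/8$. This is clear for $\rho=2$. Otherwise $Q'$ has at least $r+1>\Delta$ eigenvalues equal to $\rho$, and each contributes $h(\rho)\ge\rho/8$ to $R(w)$. The geometric mean of the two lower bounds is $|w|\sqrt\Delta/4$.

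Thus $-\phi_f(w)\ge m\Delta/8$ for $m=\max(\rho,|w|/\sqrt\Delta)$, and $w/m$ is the required move. ∎

**Lemma 3.** *There is a polynomial-time procedure that takes a model $\theta$, a finite family $S$ of losses, $\Delta>0$ and $a\in(0,1]$, and returns a move $u=(B,b)$ with $\|B\|\le1/2$. If at least $a|S|$ losses have a common $\Delta$-witness, then at least $ca|S|$ losses satisfy*
$$f(\theta+u)\le f(\theta)-ca\Delta,\qquad\text{where }c=10^{-6}.$$
*The same holds with all moves restricted to center moves, or to shape moves.*

*Proof.* Let $A=\sum_ku_ku_k^\top$ range over positive semidefinite operators on the allowed space of moves, where $u_k=(B_k,b_k)$. Both $M=\sum_kB_k^2$ and $\sum_k\phi_f(u_k)^2$ are linear in $A$. Consider the semidefinite program
$$\text{maximize }\ \frac1{|S|}\sum_{f\in S}\min\Bigl(1,\frac{64}{\Delta^2}\sum_k\phi_f(u_k)^2\Bigr)\quad\text{subject to }\ \operatorname{tr}A\le\Delta,\ \ M\preceq I.$$
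The witness shows that the optimum is at least $a$. Take a feasible solution within $a/2$ of the optimum. At least $a|S|/4$ of its terms are at least $a/4$. The corresponding losses satisfy $\sum_k\phi_f(u_k)^2\ge\sigma^2$, where $\sigma=\sqrt a\,\Delta/16$. We divide them into two groups, noting that $\|M\|_F^2\le\operatorname{tr}M\le\Delta$.

The first group has $\langle M,X_f\rangle\ge3\Delta$. For these losses, the move $(-M/2,0)$ has $\phi_f\le-\Delta$ and $R\le\Delta/2$. It lowers each of them by at least $\Delta/2$.

Now let $f$ be in the second group. Put $w=(B,b)=\sum_k\chi_ku_k$, with the signs $\chi_k$ of Section 1.2. We have $\mathbb E\phi_f(w)^4\le3(\mathbb E\phi_f(w)^2)^2$. By the Paley–Zygmund inequality and symmetry, $\phi_f(w)\le-\sigma/2$ with probability at least $3/32$. The quantity
$$|w|^2+\langle B^2,X_f+I\rangle$$
has expectation at most $5\Delta$, so it is at most $80\Delta$ with probability at least $15/16$. Both events occur with probability at least $1/32$.

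Set $s=\sigma/(640\Delta)$, let $B'$ be $sB$ clipped to $[-1/2,1/2]$, and put $u=(B',sb)$. Since $|y|-1/2\le y^2/2$ for real $y$, we have $\pm(B'-sB)\preceq s^2B^2/2$. When both events occur, (3) and (4) give
$$f(\theta+u)-f(\theta)\le-\frac{s\sigma}2+\frac{s^2}2\langle B^2,X_f+I\rangle+2s^2|w|^2\le-\frac{s\sigma}2+160s^2\Delta=-\frac{a\Delta}{655360}.$$

One of the groups has at least $a|S|/8$ members. Therefore one of these polynomially many moves lowers at least $a|S|/256$ losses by $ca\Delta$. The procedure tries them all and returns the best. ∎

The constant $c=10^{-6}$ keeps this meaning below.

**Remark 1.** Descent along directions found by a semidefinite relaxation is used for mean estimation in [4]. The constraint on $\sum_kB_k^2$, and the rounding by signs followed by truncation, come from work on the noncommutative Grothendieck inequality [11]. Inequality (4) controls the eigenvalues of an ellipsoidal preconditioner by comparing a trace with a determinant, as is done in [7, 10].

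### 3.2 Reduction of the Loss by a Prescribed Factor

For $a\in(0,1]$ and $K\ge2/a$, put
$$\omega=\frac{c^2}{256K^5},\qquad L=1+\log\frac K\omega,\qquad\xi=\frac{ca}{16L},\qquad\ell=\Bigl\lceil\frac{4\log(4K/a)}{ca\xi}\Bigr\rceil.$$
Then $\ell=O(a^{-2}\log^2K)$. Since $L\le2\sqrt{K/\omega}$, we have $16L\omega K\le2c/K\le ca$, and so $\omega K\le\xi$.

**Algorithm 1 (Loss reduction).**

**Input:** A family $S_0$ of losses, a model $\theta_0=(Q_0,z_0)$, a number $T>0$ with $f(\theta_0)\le T$ for all $f\in S_0$, and $a,K$.

**Output:** A list of models.

1. Start a tree with root $(S_0,\theta_0,T)$. A node $(S,\theta,G)$ is a leaf if $S$ is empty, $G\le T/K$, or its depth is $\ell$. Apply steps 2 and 3 to every other node.
2. Write $\theta_0=\theta+u_0$ and set $\bar\theta=\theta+\omega u_0$. Obtain $u$ from Lemma 3 at $\bar\theta$, with the family $S$, the value $\Delta=G/(2L)$ and the fraction $a/4$.
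3. Choose $\theta'\in\{\bar\theta,\bar\theta+u\}$ to maximize the size of $S'=\{f\in S:f(\theta')\le(1-\xi)G\}$. Create the children $(S',\theta',(1-\xi)G)$ and $(S\setminus S',\theta,G)$.
4. Output the models at the leaves.

The families at each depth are disjoint, so the tree has $O(\ell|S_0|)$ nodes.

**Proposition 1.** *Suppose that a model $\theta^\circ$ with $Q^\circ\preceq KQ_0$ satisfies $f(\theta^\circ)\le0$ on a subfamily $J$ with $|J|\ge a|S_0|$. Then some model $\theta$ returned by Algorithm 1 satisfies $f(\theta)\le T/K$ for at least $2^{-\ell}a|S_0|/4$ losses.*

*Proof.* By construction, every node satisfies $f(\theta)\le G$ on $S$. Call a node *dense* if $|J\cap S|\ge a|S|/2$. We first show that a dense inner node has $|S'|\ge ca|S|/4$.

At an inner node $T<KG$. By (3) and the convexity of $R$,
$$f(\bar\theta)\le(1-\omega)f(\theta)+\omega f(\theta_0)\le(1+\xi)G\qquad(f\in S).$$
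The shape of $\bar\theta$ is $\bar Q=(1-\omega)Q+\omega Q_0$, so $Q^\circ\preceq(K/\omega)\bar Q$.

If $a|S|/4$ losses have $f(\bar\theta)\le G/2$, the choice $\theta'=\bar\theta$ proves the claim. Otherwise at least $a|S|/4$ members of $J\cap S$ have $f(\bar\theta)-f(\theta^\circ)\ge G/2=\Delta L$. By Lemmas 2 and 3, the move $u$ lowers at least $ca|S|/4$ losses by $ca\Delta/4=2\xi G$. This again proves the claim.

Let $W_k$ be the sum of $|S|G$ over the nodes of depth $k$ whose proper ancestors are all dense. The claim gives $W_{k+1}\le(1-ca\xi/4)W_k$. Hence
$$W_\ell\le\frac{a|S_0|}4\cdot\frac TK.$$
Among the nodes counted in $W_\ell$, those with $G>T/K$ therefore hold at most $a|S_0|/4$ losses.

The topmost nodes that are not dense have disjoint families, and together they hold at most $a|S_0|/2$ members of $J$. So at least $a|S_0|/2$ losses pass only through dense nodes. At least $a|S_0|/4$ of these end in leaves with $G\le T/K$. There are at most $2^\ell$ leaves, and the proposition follows. ∎

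Starting Algorithm 1 from a crude model would require $K$ to grow with $d/\epsilon$. The purpose of the preconditioner is to make $K$ a constant.

### 3.3 Construction of the Preconditioner

Put
$$\kappa=2\beta^2,\qquad\alpha=\frac{c\gamma^2}{50},\qquad\nu=\frac{c\gamma}{16\kappa^4},\qquad\zeta=\frac{c\gamma\nu}{52},\qquad K_0=\frac{19\kappa^2}{\zeta^2}.$$
Let $\Theta$ and $\Theta'$ be the sets of models whose shapes have eigenvalues in $[\beta^{-2},\beta^2]$ and $[\kappa^{-1},\kappa]$, respectively. A move with $\|B\|\le1/2$ takes $\Theta$ into $\Theta'$. Write $D^*(\theta)=D(\theta^*,\theta)$, and define
$$\Lambda=\sup\{\lambda:\text{some }\theta\in\Theta'\text{ has }t_i(\theta)\le-\lambda\text{ for at least }\alpha N\text{ inliers}\}.$$
We have $\epsilon\le\Lambda\le d\log\kappa+d+1$. The algorithms never compute $\Lambda$.

The next lemma says that most inliers report the distance from a model to $\theta^*$ almost exactly. It holds for every model, including those chosen from the data.

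**Lemma 4.** *Let $G\ge K_0\Lambda$ and $\theta\in\Theta'$.*

*(a) If $D^*(\theta)\le G$, then all but at most $3\alpha N$ inliers satisfy $|t_i(\theta)-D^*(\theta)|\le2\zeta G$.*

*(b) If more than $3\alpha N$ inliers satisfy $t_i(\theta)\le g$, where $g\le2G$, then $D^*(\theta)\le g+4\zeta G$.*

*Proof.* Write $\theta=\theta^*+u$ with $u=(B,b)$, and let $D=D^*(\theta)$. Since $0\prec I+B\preceq\kappa^2I$, we have $\|B\|\le\kappa^2$, and (4) gives $|u|^2\le2\kappa^2D$. Put $m=2\kappa^2+|u|/\sqrt\Lambda$ and $w=u/m$. Then $\theta^*\pm w\in\Theta'$ and $R(\pm w)\le2\Lambda$.

By the definition of $\Lambda$, all but at most $3\alpha N$ inliers have loss greater than $-2\Lambda$ at each of the three models $\theta^*$ and $\theta^*\pm w$. For such an inlier, $|t_i(\theta^*)|\le2\Lambda$, and
$$-2\Lambda<t_i(\theta^*\pm w)\le\pm\phi_i(w)+2\Lambda.$$
Thus $|\phi_i(w)|\le4\Lambda$. By (3),
$$|t_i(\theta)-D|\le2\Lambda+4m\Lambda\le10\kappa^2\Lambda+6\kappa\sqrt{\Lambda D}\le\zeta D+\frac{19\kappa^2\Lambda}\zeta\le\zeta(D+G).$$
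This gives (a). Under the hypothesis of (b), it gives $D\le g+\zeta(D+G)$. Hence $D\le3G$, and then $D\le g+4\zeta G$. ∎

**Algorithm 2 (Preconditioner search).**

**Input:** The rescaled points and $\beta,\gamma,\epsilon$.

**Output:** A list of models in $\Theta$.

1. Set $G\leftarrow\kappa d$ and $\mathcal L\leftarrow\{(I,x_i):1\le i\le N\}$.
2. Record the members of $\mathcal L$ and take them as the initial candidates. For each $\theta\in\mathcal L$, perform step 3 twice: with center moves and $\Delta=\nu G/2$, and with shape moves and $\Delta=G/(4\kappa^2)$.
3. Set $S\leftarrow\{1,\dots,N\}$ and repeat the following while $|S|\ge\gamma N/2$.
   - Obtain $u$ from Lemma 3 at $\theta$, for the losses $(t_i)_{i\in S}$ and $a=\gamma N/(2|S|)$.
   - Let $S'=\{i\in S:t_i(\theta+u)\le t_i(\theta)-c\gamma\Delta/2\}$. If $|S'|<c\gamma N/2$, end the repetition.
   - Otherwise remove $S'$ from $S$. Add $\theta+u$, with its shape clipped to $[\beta^{-2},\beta^2]$, to the candidates.
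4. Say that a candidate $\theta$ *covers* $i$ if $t_i(\theta)\le(1-5\zeta)G$. Scan the candidates, keeping each one that covers at least $\gamma N/2$ indices not covered by those already kept. Let $\mathcal L$ be the kept candidates.
5. Set $G\leftarrow(1-\zeta)G$. Return to step 2 if $G\ge\epsilon$. Otherwise output all recorded models.

Each run of step 3 adds at most $2/(c\gamma)$ candidates, and step 4 keeps at most $2/\gamma$. There are $O(\zeta^{-1}\log(\kappa d/\epsilon))$ rounds.

**Proposition 2.** *Algorithm 2 returns a model $\theta_0\in\Theta$ with $D^*(\theta_0)\le K_0\Lambda$.*

*Proof.* Consider the property that $\mathcal L$ contains a model with $D^*\le G$. It holds initially, because (5) gives $D^*(I,x_i)\le\beta^2d+\beta^2d$ for any inlier $i$. We show that each round with $G\ge K_0\Lambda$ preserves it. This suffices, since the first value of $G$ below $K_0\Lambda$ is at least $\epsilon$, so its list is recorded.

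Let $\theta=(Q,z)\in\mathcal L$ have $D^*(\theta)\le G$. We claim that some candidate $\hat\theta$ satisfies
$$D^*(\hat\theta)\le(1-7\zeta)G.\tag{6}$$
If $D^*(\theta)\le G/2$, take $\hat\theta=\theta$. Assume from now on that $D^*(\theta)>G/2$.

We first examine step 3. Suppose that, in one of its two runs for $\theta$, all but $6\alpha N$ inliers have a common $\Delta$-witness of the allowed type. By Lemma 3, fewer than $\gamma N/2$ of these remain in $S$ when the run ends. So at least $\gamma N/4$ inliers are removed, and one move $u$ removes at least $c\gamma^2N/8>6\alpha N$ of them. By Lemma 4(a), more than $3\alpha N$ of these satisfy $t_i(\theta+u)\le(1+2\zeta)G-c\gamma\Delta/2$. Lemma 4(b) then gives
$$D^*(\theta+u)\le(1+6\zeta)G-c\gamma\Delta/2.\tag{7}$$

It remains to supply the witness. Let $e=(z-z^*)^\top Q(z-z^*)$.

*Case $e\ge\nu G$.* The model $\theta^\circ=(Q,z^*)$ has $D^*(\theta^\circ)=D^*(\theta)-e$. Applying Lemma 4(a) to both models shows that all but $6\alpha N$ inliers satisfy
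$$t_i(\theta)-t_i(\theta^\circ)\ge(\nu-4\zeta)G\ge\nu G/2.$$
Lemma 2, with $K=1$, gives a center witness for $\Delta=\nu G/2$. Here $c\gamma\Delta/2=13\zeta G$ and clipping has no effect, so (7) gives (6).

*Case $e<\nu G$.* For any model in $\Theta$ with center $z$, the first term of $D^*$ in (5) is at most $\kappa^2\nu G$. In particular, $\theta^\circ=(Q^*,z)$ has $D^*(\theta^\circ)\le\kappa^2\nu G$. By Lemma 4(a), all but $6\alpha N$ inliers satisfy $t_i(\theta)-t_i(\theta^\circ)\ge G/4$. Since $1+\log\kappa^2\le\kappa^2$, Lemma 2 with $K=\kappa^2$ gives a shape witness for $\Delta=G/(4\kappa^2)$. Thus (7) holds with $c\gamma\Delta/2=2\kappa^2\nu G$.

In this case we must account for clipping. Let $q_j$ be the eigenvalues of the shape of $\theta+u$, and let $s_j$ be the diagonal entries of $(Q^*)^{-1}$ in its eigenbasis. Apart from its first term, $D^*$ equals
$$\sum_j(q_js_j-\log q_j-1).$$
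Each summand is convex in $q_j$ and is minimized at $1/s_j\in[\beta^{-2},\beta^2]$. Clipping therefore does not increase this sum. The first term after clipping is at most $\kappa^2\nu G$. Since $\kappa^2\nu\ge13\zeta$, we obtain (6).

Finally, consider step 4. By (6) and Lemma 4(a), $\hat\theta$ covers all but $3\alpha N$ inliers. Whether or not it is kept, the kept candidates together cover at least $\gamma N/4$ inliers. One of them covers at least $\gamma^2N/8>3\alpha N$ inliers. By Lemma 4(b), it has $D^*\le(1-\zeta)G$, as required. ∎

**Remark 2.** Keeping a short list of hypotheses that each explain many points is standard in list-decodable learning [3], where the inliers are assumed to be concentrated. Concentration is also the hypothesis of the sharper bound in Theorem 1.4 of [5]. Lemma 4 obtains it, at the scale $\Lambda$, for arbitrary data.

### 3.4 Proof of Theorem 3

Put $K=18\kappa^8K_0$. Then $\log K=O(\log(2\beta/\gamma))$ and $K\ge4/\alpha$.

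**Algorithm 3 (Densest ellipsoid).**

**Input:** The points and $V,\beta,\gamma,\epsilon$.

**Output:** An ellipsoid.

1. If $\beta/\gamma>N$, return the ball of volume $V$ centered at $x_1$. Otherwise rescale the data and run Algorithm 2.
2. For each returned model $\theta_0$, and each $\lambda=2^j\epsilon\le d\log\kappa+d+1$ with integer $j\ge-1$, put $T=K\lambda/2$. Form the two families
$$\mathcal F_1=\{t_i+\lambda:\ t_i(\theta_0)\le T\},$$
$$\mathcal F_2=\{p_it_i+(1-p_i)D(\theta_0,\cdot)+\lambda:\ t_i(\theta_0)>T\},\qquad p_i=T/t_i(\theta_0).$$
3. Run Algorithm 1 on each family, with the model $\theta_0$, the bound $2T$, and the parameters $a=\alpha/2$ and $K$.
4. Among all resulting models, choose one that maximizes $|\{i:t_i(\theta)\le0\}|$. Return its ellipsoid from Lemma 1, in the original scale.

*Proof of Theorem 3.* If $\beta/\gamma>N$, then $\eta N\le1$ for $C\ge2$, and step 1 suffices. Otherwise all loops have polynomial length. The volume bound is Lemma 1, so it remains to count the points.

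Each member $f$ of either family is a loss with $f(\theta_0)\le T+\lambda\le2T$. Since $D\ge0$, the inequality $f(\theta)\le2T/K=\lambda$ implies $t_i(\theta)\le0$ for the corresponding point. Suppose that, for one of the families, some model with shape at most $KQ_0$ makes $\alpha N/2$ of its losses nonpositive. Proposition 1 then yields at least $2^{-\ell}\alpha^2N/16$ points, with
$$\ell=O(\gamma^{-4}\log^2(2\beta/\gamma)).$$
This is the claimed bound, so we need only exhibit such a model.

Take $\theta_0$ from Proposition 2 and the value of $\lambda$ with $\Lambda/2\le\lambda<\Lambda$. By the definition of $\Lambda$, some $\theta^\circ\in\Theta'$ has $t_i(\theta^\circ)\le-\lambda$ for at least $\alpha N$ inliers. Its shape is at most $\kappa^2Q_0$. If half of these inliers have $t_i(\theta_0)\le T$, then $\theta^\circ$ is the required model for $\mathcal F_1$.

Otherwise at least $\alpha N/2$ inliers contribute to $\mathcal F_2$. For these we extrapolate beyond $\theta^*$. Write $\theta^*=\theta_0+u^*$ with $u^*=(B^*,b^*)$. In coordinates where $\theta_0=(I,0)$, let $v$ be the center of $\theta^*$ and let $q_j\in[\beta^{-4},\beta^4]$ be the eigenvalues of $I+B^*$. Then
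$$D^*(\theta_0)=\|v\|^2+\sum_jh(1/q_j).$$
We have $\|b^*\|^2\le\beta^8\|v\|^2$, and (2) gives $(q_j-1)^2\le2\beta^8h(1/q_j)$. Hence
$$|u^*|^2\le\kappa^4D^*(\theta_0)\le2\kappa^4K_0\lambda.$$

Put $u=(1+\kappa^{-2})u^*$. The shape of $\theta_0+u$ has eigenvalues
$$(1+\kappa^{-2})q_j-\kappa^{-2}\in[\kappa^{-2},\kappa^2]$$
in these coordinates. By (4), $R(u)\le8\kappa^6K_0\lambda$.

For an inlier, $t_i(\theta^*)\le0$ and (3) give $\phi_i(u^*)\le-t_i(\theta_0)$, that is, $p_i\phi_i(u^*)\le-T$. Its loss $f\in\mathcal F_2$ therefore satisfies
$$f(\theta_0+u)=T+\lambda+p_i\phi_i(u)+R(u)\le\lambda-\kappa^{-2}T+8\kappa^6K_0\lambda\le0,$$
because $T=9\kappa^8K_0\lambda$. Thus $\theta_0+u$ is the required model for $\mathcal F_2$.

For $\beta=1$, use only center moves and restrict $\Theta'$ to models of shape $I$. The case $e<\nu G$ in Proposition 2 cannot occur, and every comparison model above has shape $I$. The same proof applies, and the output is a ball. ∎

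## 4 Proof of Theorem 4

As in [6, 9], a non-expanding set of vertices will correspond to a set of thin directions. Here each data point combines many independent vertices, so that selecting a fraction $\eta$ of the points can bias each vertex only slightly.

### 4.1 Construction of the Instance

Let $q=\lceil3\log\beta\rceil$. Choose $\mu>0$ so small that
$$\sqrt\gamma\,(1-2\mu\beta^2)>\gamma,\qquad16q^2\mu\le1,\qquad8\mu\le\log(1/\gamma).$$
Take $\delta$ and a graph from Assumption 1. We may suppose that $\delta\le2\mu$, since otherwise a random set violates case (b) for large $n$. Asymptotic notation in this section refers to $n\to\infty$. Put
$$k=\Bigl\lfloor\frac{\log(1/\gamma)}{4\delta}\Bigr\rfloor\ge\frac{\log(1/\gamma)}{8\delta},\qquad d=n^5,\qquad V=v_d\,\beta^{-\delta d/2}.$$

Assign a block of $n^4$ coordinates to each vertex. To generate a point, draw independent uniform vertices $w_1,\dots,w_k$ and set
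$$p(v)=\frac nk\sum_{j=1}^kP(w_j,v).$$
Let $\Sigma$ be the diagonal matrix equal to $(1-\beta^{-2})p(v)+\beta^{-2}$ on block $v$, and draw $x\sim\mathcal N(0,\Sigma)$. Note that $\operatorname{tr}\Sigma=d$ and $\beta^{-2}I\preceq\Sigma\preceq nI$.

**Lemma 5.** *In case (a) of Assumption 1, some ellipsoid of condition number $\beta$ and volume at most $e^{-\delta d/2}V$ has probability $\gamma+\Omega(1)$.*

*Proof.* With probability $(1-\delta)^k\ge\sqrt\gamma$, no $w_j$ lies in $A$. Conditional on this event, $Y=n^{-1}\sum_{v\in A}p(v)$ has mean at most $\mu\delta/(1-\delta)\le2\mu\delta$. Hence $\beta^2Y\le\delta$ with probability at least $\sqrt\gamma(1-2\mu\beta^2)$.

Let $Q$ be diagonal, with entries $\beta^2$ on the blocks of $A$ and $1$ elsewhere. When $\beta^2Y\le\delta$, the conditional mean of $x^\top Qx$ is at most $(1+2\delta)d$. Its conditional variance is at most $2d\beta^4n^2=o(d^2)$. Thus the ellipsoid $x^\top Qx\le(1+3\delta)d$ has the stated probability. Its volume is
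$$v_d(1+3\delta)^{d/2}\beta^{-\delta d}\le e^{-\delta d/2}V,$$
since $\log\beta\ge4$. ∎

### 4.2 Lower Bound on the Volume

**Lemma 6.** *In case (b) of Assumption 1, every ellipsoid of probability at least $\eta/2$ has volume at least $\beta^{\delta d/4}e^{-o(d)}V$.*

*Proof.* By Anderson's inequality, we may take the ellipsoid to be $x^\top Qx\le d$. A slab of half-width $w$ has probability at most $\beta w$. So every semi-axis has length at least $\eta/(2\beta)$, and $\|Q\|=O(d)$.

Let $\mathcal A$ be the set of tuples $(w_1,\dots,w_k)$ for which the ellipsoid has conditional probability at least $\eta/4$. Then $\Pr(\mathcal A)\ge\eta/4\ge\eta^2$. Put $\bar\Sigma=\mathbb E[\Sigma\mid\mathcal A]$.

Let $Q'$ be $Q$ clipped to $[0,n]$. For a tuple in $\mathcal A$, the variable $x^\top Q'x$ has variance at most $2dn^4$ and is at most $d$ with probability at least $\eta/4$. Chebyshev's inequality gives $\operatorname{tr}(Q'\Sigma)\le d+o(d)$.

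Since $\Sigma\succeq\beta^{-2}I$, only $O(d/n)$ eigenvalues were clipped. Thus $\log\det Q\le\log\det Q'+o(d)$. Averaging the trace bound over $\mathcal A$ and applying the arithmetic–geometric mean inequality, we obtain
$$\log\det Q\le-\log\det\bar\Sigma+o(d).\tag{8}$$

We next bound the right side. Write $\mathbb E_v$ for the uniform average over vertices, and let $\psi(y)=y\log y-y+1$. Let $f$ be the density, relative to the uniform distribution, of the average of the $k$ marginals conditioned on $\mathcal A$. Relative entropy to a product measure is superadditive and convex [8], so
$$\mathbb E_v\psi(f)\le\frac1k\log\frac1{\Pr(\mathcal A)}\le H:=\frac{\delta\log\beta}{16}.$$
The entries of $\bar\Sigma$ are given by $g=(1-\beta^{-2})Pf+\beta^{-2}$. Convexity gives $\mathbb E_v\psi(g)\le H$. Since $\mathbb E_vg=1$, we also have
$$-\log\det\bar\Sigma=d\,\mathbb E_vh(g).$$

For $y\ge1/4$, comparison of second derivatives shows that $h(y)\le4\psi(y)$. The vertices outside $Z=\{g<1/4\}$ therefore contribute at most $4H$ to $\mathbb E_vh(g)$.

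To bound $|Z|$, let $W=\{f<1/2\}$ and $U=Z\cup W$. As $\psi>1/7$ on $[0,1/2]$, we have $|U|\le14Hn\le\delta n\log\beta$. Divide $U$ into at most $q$ parts of size at most $\delta n/2$. Any two parts lie in a set of size $\delta n$, so case (b) gives
$$\sum_{v,w\in U}P(v,w)\le q^2\mu\delta n.$$
Each $v\in Z$ has $Pf(v)<1/4$, and hence $\sum_{w\in W}P(v,w)\ge1/2$. It follows that $|Z|\le2q^2\mu\delta n\le\delta n/8$.

On $Z$ we have $h(g)\le2\log\beta$. Therefore
$$\mathbb E_vh(g)\le4H+\frac{\delta\log\beta}4=\frac{\delta\log\beta}2.$$
By (8), the volume is at least $v_d\beta^{-\delta d/4}e^{-o(d)}$, as claimed. ∎

*Proof of Theorem 4.* Draw $N=d^3$ points and round each to a rational point within distance $d^{-2}$. With probability $0.99$, the frequencies of all ellipsoids and slabs among the unrounded points are within $o(1)$ of their probabilities.

By the slab bound, any ellipsoid containing $\eta N$ rounded points has semi-axes of length $\Omega(1)$. The same is true of the ellipsoid in Lemma 5. In both cases a dilation by $1+O(d^{-2})$ absorbs the rounding, and it changes the volume by a factor $1+o(1)$.

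In case (a), Lemma 5 thus gives a valid instance of the densest ellipsoid problem. In case (b), Lemma 6 shows that no ellipsoid of volume at most $\beta^{\delta d/5}V$ contains $\eta N$ points. An algorithm as in the theorem, with $s=\delta/5$, would distinguish the two cases in randomized polynomial time. ∎
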